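# Transformers are Jointly Minimax Optimal In-Context Learners for Every Number of Pretraining Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for in-context nonparametric regression reach the minimax rate once the number $T$ of pretraining tasks is polynomial in the context length $n$. We remove this requirement for the transformer of Kim, Nakamaki and Suzuki (2024), a ReLU network followed by one linear attention layer, by fitting its attention matrix to all labels in the pretraining prompts. On Besov balls with $p\ge2$, the risk is $O(n^{-2\alpha/(2\alpha+d)})$ for every $T\ge1$. When the tasks also share an unknown basis, we determine the minimax rate jointly in $n$ and $T$ up to constants. The same transformer attains it for every $T$ under a kurtosis condition. With one scalar gate per head, neither this condition nor knowledge of the smoothness is needed. The results follow from an oracle inequality for arbitrary bounded task distributions and from matching lower bounds.

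## 1 Introduction

A pretrained transformer can read a few labelled examples of an unfamiliar task and predict a new label with its weights held fixed. This is known as *in-context learning* (ICL; Brown et al., 2020). Its accuracy depends on two sample sizes: the number $n$ of examples in a prompt and the number $T$ of pretraining tasks. Experiments suggest that its behavior changes when $T$ crosses a task diversity threshold (Raventós et al., 2023).

Kim, Nakamaki and Suzuki (2024), henceforth KNS, studied a deep network with $N$ outputs followed by a linear attention layer. Their main result (Theorem 4.5) concerns tasks in the unit ball of $B^\alpha_{p,q}([0,1]^d)$, $p\ge2$, with independent B-spline coefficients of prescribed decay. It bounds the risk by a multiple of
$$N^{-2\alpha/d}+\frac{N\log N}{n}+\frac{N^2\log N}{T}. \tag{1}$$
This is minimax optimal up to a logarithm when $T\gtrsim n^{(2\alpha+2d)/(2\alpha+d)}$.

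Later work has used deeper transformers. For Hölder tasks, Ching et al. (2026) removed the logarithm and reduced the requirement to $T\gtrsim n^{2\alpha/(2\alpha+d)}\log^3n$. Anato et al. (2026) covered $p<2$ in one dimension with $T\ge n^{5/2}\log^5n$. These results, like (1), rest on covering bounds in which a whole prompt counts as one observation.

KNS also considered tasks expanded in an unknown basis of lower smoothness, where pretraining can improve the rate. Their upper and lower bounds do not match. Their Remark 5.3 asks whether any meta-learner attains the lower bound, and where the task diversity threshold lies.

**Our contributions.** We keep the data and architecture of KNS and change the training objective. Their loss uses one query per prompt. Ours is a penalized least-squares criterion that uses every label and has an explicit minimizer.

- We prove an **oracle inequality for every bounded task distribution** (Theorem 3.1). Learning $k$ shared functions in a space of dimension $M$ costs $kM/(nT)$, with no logarithm and no separate $1/T$ term.
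- On Besov balls, **the bound (1) improves to $N^{-2\alpha/d}+N/n$ for every $T\ge1$**, with no assumption on the coefficients (Theorem 4.1). If $\alpha$ is unknown and the tasks have bounded kurtosis, order $\log n$ tasks are necessary and sufficient for linear attention.
- For an unknown basis, we obtain the **joint minimax rate for all $T$**, attained by the transformer under bounded kurtosis (Theorems 4.3 and 5.1). This answers both questions of KNS, after a necessary correction to their assumptions (Remark 4.4).
- Without a moment condition, linear attention can be polynomially suboptimal (Proposition 5.2). **One scalar gate per head restores optimality** and adapts to all exponents for every $T$.

Section 2 defines the model and its training, and Section 3 states the oracle inequality. Sections 4 and 5 give the upper and lower rates. The proofs are in the appendix.

### 1.1 Other Related Works

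**Joint rates.** The closest result is Theorem 3 of Wang and Wang (2026). They determine the joint minimax rate of conditional density estimation when tasks share a univariate basis with Hölder exponent at most one. The two exponents of $nT$ in (8) below, and a logarithm at the transition between them, already appear in their theorem.

Their rate depends on pretraining only through the total number of examples. Their theorem also excludes the case closest to ours, in which the shared functions depend on the whole input and have norms growing at least as fast as those of wavelets ($d_{\max}=1$, $\kappa\ge\alpha$ in their notation). In our setting a further regime appears, in which the number of tasks itself limits the rate. We allow any smoothness and dimension, and we attain the whole rate with a transformer. Their transformer bound (Theorem 2) contains a polynomial in the basis size divided by $T$.

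**Meta-learning and adaptation.** Shared representations of finite rank are studied by Tripuraneni et al. (2021) and Meunier et al. (2023). Ma et al. (2025) prove that sufficiently pretrained transformers adapt to the smoothness of the test task.

**Spectral shrinkage.** Our method combines several known ideas. Singular value shrinkage goes back to Efron and Morris (1972), and Matsuda (2022) applies it blockwise in a Gaussian sequence model. Our criterion is a version of the one in Koltchinskii et al. (2011). The gate is a form of block thresholding (Cai, 1999). To pass from training tasks to a new task, we use the leave-one-out identity for ridge leverage scores (see Mourtada and Rosasco, 2022) and sample compression (Littlestone and Warmuth, 1986).

## 2 Problem Setup

### 2.1 Nonparametric Regression

Let $\mathcal X=[0,1]^d$. Tasks $F_0,\dots,F_T$ are independent, jointly measurable random functions with an unknown law $\Pi$. Prompt $t$ consists of
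$$x_{ti}\sim P_X,\qquad y_{ti}=F_t(x_{ti})+\xi_{ti},\qquad 1\le i\le n.$$
The inputs are i.i.d., the noise variables are i.i.d. and centered, and tasks, inputs and noise are mutually independent. Prompts $1,\dots,T$ are used for pretraining, and prompt $0$ is the test prompt.

Write $\|\cdot\|$ for the $L^2(P_X)$ norm. A learner's prediction $\widehat f$, viewed as a function of the query, has risk $\bar R(\widehat f)=\mathbb E\|\widehat f-F_0\|^2$. This is the risk used by KNS.

**Assumption 1 (boundedness).** We have $\sup_x|F_t(x)|\le B$ and $|\xi_{ti}|\le\sigma$. The unknown law $P_X$ has a density bounded above and below by known positive constants.

This assumption holds throughout. The next is used only where stated.

**Assumption 2 (bounded kurtosis).** Every finite linear combination $Z=\sum_jc_jF(x_j)$, with $F\sim\Pi$ and fixed $c_j,x_j$, satisfies $\mathbb EZ^4\le\kappa(\mathbb EZ^2)^2$.

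For example, Assumption 2 holds for an expansion $\sum_j\beta_j\psi_j^\circ$ that converges pointwise in mean square and has independent centered coefficients of uniformly bounded kurtosis.

Fix a degree $m\ge1$. Let $V_\ell$ be the space of tensor product splines of degree $m$ on $\mathcal X$ with knot spacing $2^{-\ell}$. These spaces are nested and have dimension $N_\ell=(2^\ell+m)^d$. Put $V_{-1}=\{0\}$ and $N_{-1}=0$. Let $\psi_\ell:\mathcal X\to\mathbb R^{N_\ell}$ list the B-splines of $V_\ell$, multiplied by $2^{\ell d/2}$. We use the following standard facts (DeVore and Popov, 1988).

- **(S1)** $\|\psi_\ell(x)\|_2^2\le N_\ell$ and $C_1I\preceq\mathbb E[\psi_\ell(x)\psi_\ell(x)^\top]\preceq C_2I$.
- **(S2)** Each B-spline has support of volume $O(1/N_\ell)$. The B-splines split into $(m+1)^d$ families, within each of which at most one is nonzero at any point.
- **(S3)** $\operatorname{dist}(f,V_\ell)$ is at most a constant times the $L^2$ modulus of smoothness of $f$ of order $m+1$ at scale $2^{-\ell}$. In particular, it is $O(N_\ell^{-\tau/d}\|f\|_{B^\tau_{p,q}})$ for $p\ge2$ and $0<\tau<m$.

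**Definition 2.1 (average widths).** For $\ell\ge-1$ and $k\ge0$, let
$$w(\ell,k)=\inf_{H\subset L^2(P_X),\ \dim H\le k}\ \mathbb E_{F\sim\Pi}\operatorname{dist}^2(F,V_\ell+H).$$

Thus $w(\ell,k)$ is the error left by the known splines together with the best $k$ shared functions.

### 2.2 In-Context Learning

The transformer of KNS predicts
$$\operatorname{clip}_B\Big(\frac1n\sum_{i=1}^ny_i\,\phi(x_i)^\top\Gamma\phi(\tilde x)\Big),\qquad 0\preceq\Gamma\preceq C_3I_N, \tag{2}$$
where $\phi$ is a ReLU network and $\operatorname{clip}_B$ truncates to $[-B,B]$.

**Features.** Put $\lambda=\log(nT)$. We take $n$ larger than a constant. We also assume $\lambda^2\le n$, keeping only $\lfloor e^{\sqrt n}/n\rfloor$ prompts if this fails. Choose a resolution $L$ such that
$$N:=N_L\le c_0\,nT/\lambda,\qquad c_0=\min\{1,C_1/16\}, \tag{3}$$
and write $\psi=\psi_L$. By KNS (Lemma 4.4), which builds on Suzuki (2019), each coordinate of $\psi$ can be approximated uniformly within $\delta$ by a ReLU network of constant width and depth $O(\log(N/\delta))$. Fix such a network $\phi$ with $\sup_x\|\phi(x)-\psi(x)\|_2\le(nN)^{-1/2}$. We compute the attention matrix using $\psi$ and substitute $\phi$ at prediction time.

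**Attention heads.** Let $\widehat P$ be the empirical distribution of all $nT$ pretraining inputs, and let $\widehat\Sigma=\widehat P[\psi\psi^\top]$. If $\widehat\Sigma\not\succeq C_1I/2$, we predict zero. Otherwise, give $V_L$ the inner product $\langle f,g\rangle=\widehat P[fg]$, with norm $|\cdot|$. Prompt $t$ defines an element $z_t\in V_L$ by
$$\langle z_t,v\rangle=\frac1n\sum_iy_{ti}v(x_{ti}),\qquad v\in V_L.$$
Let $G$ be a self-adjoint operator on $V_L$ with $0\preceq G\preceq I$, and let $[G]$ be its matrix in the basis $\psi$. Then
$$(Gz_t)(\tilde x)=\frac1n\sum_iy_{ti}\psi(x_{ti})^\top\Gamma\psi(\tilde x),\qquad\Gamma=[G]\widehat\Sigma^{-1},\qquad0\preceq\Gamma\preceq\widehat\Sigma^{-1}.$$
Hence $G$ specifies a model (2) with $C_3=2/C_1$.

Choose a base resolution $K\in\{-1,\dots,L\}$. If $K<L$, let $\ell_0$ be the smallest $\ell\in(K,L]$ with $N_\ell\ge T\vee\lambda$, or $L$ if there is none. For $\ell_0\le\ell\le L$, set
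$$W_\ell=V_\ell\ominus V_{\ell^-},\qquad M_\ell=N_\ell\vee T\vee\lambda,\qquad a_\ell=\Lambda M_\ell/n,$$
where $\ell_0^-=K$ and $\ell^-=\ell-1$ otherwise, and $\Lambda$ is a constant. We take $G$ to be the identity on $V_K$ and an operator $0\preceq G_\ell\preceq I$ on each $W_\ell$. We call these blocks *heads*. If $K=L$, then $G=I$.

**Pretraining.** The objective is
$$\sum_{t=1}^T\Big(\widehat P[(Gz_t)^2]-\frac2n\sum_iy_{ti}(Gz_t)(x_{ti})\Big)+2\sum_\ell a_\ell\min\{\operatorname{Tr}G_\ell,\epsilon T\}. \tag{4}$$
Up to a constant, its first part is the squared loss with the quadratic term evaluated on the pooled inputs. Its second part is a capped trace penalty. We fix $\epsilon\in(0,1/2]$, small in terms of $\kappa$ when Assumption 2 is used. We then fix $\Lambda\ge1$, large in terms of $\epsilon,d,m$ and the constants of Assumption 1.

We use the following explicit minimizer. Let $z_{t,\ell}$ be the component of $z_t$ in $W_\ell$, and write the eigenvalues of $S_\ell=\sum_{t=1}^Tz_{t,\ell}\otimes z_{t,\ell}$ as $a_\ell\mu_j$. Let $G_\ell^\circ$ have the same eigenvectors and eigenvalues $(1-1/\mu_j)_+$, read as zero when $\mu_j=0$. Put $h(\mu)=\mu$ for $\mu\le1$ and $h(\mu)=2-1/\mu$ otherwise. Define
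$$\widehat G_\ell=\begin{cases}G_\ell^\circ&\text{if }\sum_jh(\mu_j)\le2\epsilon T,\\ I&\text{otherwise.}\end{cases} \tag{5}$$
In the second case we call the head *saturated*.

To see that (5) minimizes (4), note that head $\ell$ contributes $\operatorname{Tr}[(I-G_\ell)^2S_\ell]+2a_\ell\min\{\operatorname{Tr}G_\ell,\epsilon T\}$, up to a constant. In an eigenbasis of $S_\ell$, we have $[(I-G_\ell)^2]_{jj}\ge(1-[G_\ell]_{jj})^2$. The first branch therefore has minimum $a_\ell\sum_jh(\mu_j)$, attained at $G_\ell^\circ$. The second has minimum $2a_\ell\epsilon T$, attained at $I$.

We denote the resulting transformer (2) by $\widehat f_{\rm lin}$. It is computable in polynomial time.

**Gated heads.** We also consider a variant $\widehat f_{\rm gate}$, which lies outside the class (2). It replaces the map $z\mapsto\widehat G_\ell z$ on $W_\ell$ by
$$z\mapsto G_\ell^\circ z+\chi\Big(\frac{|(I-G_\ell^\circ)z|^2}{a_\ell}\Big)(I-G_\ell^\circ)z,\qquad\chi(x)=(x-1)_+-(x-2)_+. \tag{6}$$
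The gate opens when the learned directions fail to explain the current prompt.

## 3 Risk Bounds for In-Context Learning

Define
$$\mathcal E(\Pi)=\underbrace{w(L,0)}_{\text{approximation}}+\underbrace{\frac{\log n}n+\min_{k\ge0}\Big\{w(-1,k)+\frac kn\Big\}}_{\text{in-context error}}+\underbrace{\sum_{\substack{1\le\ell\le L\\N_\ell\ge T}}\min\Big\{\frac{N_\ell}n,\ \min_{k\ge0}\Big(w(\ell-1,k)+\frac{kN_\ell}{nT}\Big)\Big\}}_{\text{pretraining error}}.$$
At each resolution, the last term takes the cheaper of two options. One can estimate all $N_\ell$ coefficients from the test prompt, or learn $k$ shared functions from the $nT$ pretraining examples.

**Theorem 3.1 (oracle inequality).** *For every task distribution satisfying Assumption 1 and every $T\ge1$,*
$$\bar R(\widehat f_{\rm gate})\lesssim\mathcal E(\Pi)+\frac{N_K}n,\qquad\bar R(\widehat f_{\rm lin})\lesssim\mathcal E(\Pi)+\frac{N_K}n+w(K,0).$$
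*If Assumption 2 also holds, then for some $c=c(\kappa)>0$,*
$$\bar R(\widehat f_{\rm lin})\lesssim\mathcal E(\Pi)+\frac{N_K}n+e^{-cT}w(K,0).$$
*The implied constants depend only on $d,m,\epsilon,\Lambda$ and the constants in the assumptions used.*

The proof is in Appendix A. The main difficulty is that a new task may have components that were never seen in pretraining. We bound their effect by a ridge leverage score, whose mean is controlled by exchangeability. The gate, or saturation of the head, limits the loss when this score is large. No eigenvalue gap is needed.

## 4 Minimax Optimality of In-Context Learning

### 4.1 Besov Space

**Theorem 4.1 (Besov space).** *Let $2\le p\le\infty$, $0<q\le\infty$ and $0<\alpha<m$. Let $\Pi$ be any distribution on the unit ball of $B^\alpha_{p,q}(\mathcal X)$ satisfying Assumption 1.*

1. *With $K=L$ and any $N$ allowed by (3), for every $T\ge1$,*
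$$\bar R(\widehat f_{\rm lin})\lesssim N^{-2\alpha/d}+\frac Nn.$$
*In particular, $N\asymp n^{d/(2\alpha+d)}$ gives the minimax rate $n^{-2\alpha/(2\alpha+d)}$.*
2. *Take $K=-1$ and the largest $L$ allowed by (3), neither of which depends on $\alpha$. Then $\widehat f_{\rm gate}$ attains this rate for every $T\ge1$. Under Assumption 2, so does $\widehat f_{\rm lin}$ for $T\ge C\log n$.*

Part 1 covers every task distribution in Theorem 4.5 of KNS, with the same model size. It is the simplest case of our analysis, since only the input Gram matrix is learned. The models in part 2 also learn from the labels, and we now show that they exploit shared structure at the optimal rate.

### 4.2 Learning an Unknown Basis

Fix $C_w>0$ and exponents $0<r<m/d$, $u\ge0$ and $s\ge r+u$. Let $\mathcal P(s,r,u)$ consist of the task distributions satisfying Assumption 1 and
$$w(-1,k)\le C_w(k+1)^{-2s},\qquad w(\ell,k)\le C_w(k+1)^{-2u}N_\ell^{-2r}\qquad(k,\ell\ge0). \tag{7}$$
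Here $rd$ is the smoothness of the tasks, and $s$ is their approximation exponent in the best basis. The exponent $u$ measures how much of their fine-scale variation is shared. The restriction $s\ge r+u$ loses nothing, since the second bound implies the first with exponent $r+u$, up to a constant.

**Lemma 4.2 (examples).** *The following hold for $p\ge2$ and sufficiently large $C_w$.*

1. *The distributions in Theorem 4.1 belong to $\mathcal P(\alpha/d,\alpha/d,0)$.*
2. *Suppose $F=\sum_j\beta_j\psi_j^\circ$, with $\mathbb E[\beta\beta^\top]\precsim\operatorname{diag}(j^{-2\alpha/d-1})$, $\|\psi_j^\circ\|\lesssim1$ and $\|\psi_j^\circ\|_{B^\tau_{p,q}}\lesssim j^\nu$, where $0<\tau<m$ and $0\le\nu<\alpha/d$. Then $\Pi\in\mathcal P(s,r,u)$ with $r=\tau/d$, $u=\alpha/d-\nu$ and $s=\max\{\alpha/d,r+u\}$.*

Put $\rho=(s-u)/r\ge1$ and define
$$\mathfrak g(n,T)=\begin{cases}(nT)^{-\frac{2r}{2r+1}},&u>r,\\[2pt](nT)^{-\frac{2r}{2r+1}}\log(2T),&u=r,\\[2pt]\min\Big\{n^{-\frac{2r}{2r+1}}T^{-\frac{2u}{2r+1}},\ (nT)^{-\frac{2s}{2s+1+\rho}}\Big\},&u<r.\end{cases} \tag{8}$$

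**Theorem 4.3 (joint minimax optimality of ICL).** *Take the largest $L$ allowed by (3). Uniformly over $\Pi\in\mathcal P(s,r,u)$,*
$$\bar R(\widehat f)\lesssim n^{-\frac{2s}{2s+1}}+\mathfrak g(n,T)$$
*in each of the following cases.*

1. *$\widehat f=\widehat f_{\rm lin}$, Assumption 2 holds, $T\ge1$, and $K$ is the largest index with $N_K\le n^{1/(2r+1)}/T$.*
2. *$\widehat f=\widehat f_{\rm lin}$, Assumption 2 holds, $T\ge C\log n$, and $K=-1$.*
3. *$\widehat f=\widehat f_{\rm gate}$, $T\ge1$, and $K=-1$.*

In cases 2 and 3, the procedure does not depend on $s,r,u$. Theorem 5.1 gives the matching lower bound.

The rate determines the task diversity threshold. If $s>r$ and $u\ne r$, the known-basis rate $n^{-2s/(2s+1)}$ is attainable exactly when
$$T\gtrsim n^{\frac{s-\min\{u,r\}}{r(2s+1)}}. \tag{9}$$
For example, $(s,r,u)=(2,1,0)$ gives the rate $n^{-4/5}+\min\{n^{-2/3},(nT)^{-4/7}\}$. Pretraining does not improve on the Besov rate $n^{-2/3}$ until $T\asymp n^{1/6}$. The risk then decreases and reaches $n^{-4/5}$ at $T\asymp n^{2/5}$.

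**Remark 4.4 (the coarser basis of KNS).** Corollary 4.8 of KNS assumes that all $\psi_j^\circ$ lie in the unit ball of $B^\tau_{p,q}$, with $\tau<\alpha$. It also assumes that their Gram matrices of arbitrarily large size are uniformly positive definite. These conditions are incompatible, because the ball is totally bounded in $L^2$. There are two natural corrections.

First, one can drop the Gram condition. Lemma 4.2 with $\nu=0$ then gives $u>r$ and $s=(\alpha+\tau)/d$. By Theorem 4.3, for every $T$ the risk of $\widehat f_{\rm gate}$, and of $\widehat f_{\rm lin}$ under Assumption 2, is at most a constant times
$$n^{-\frac{2\alpha}{2\alpha+d}}+(nT)^{-\frac{2\tau}{2\tau+d}}. \tag{10}$$
This is the expression whose attainability KNS left open. In its first term, $\alpha$ can even be replaced by $\alpha+\tau$.

Second, one can allow the norms to grow like those of wavelets, so that $\nu=\tau/d$. This leads to the class $\mathcal P(\alpha/d,\tau/d,(\alpha-\tau)/d)$. On this class, (10) is the minimax rate for all $T$ if and only if $\alpha>2\tau$. In that case (9) equals the smaller of the two thresholds in Remark 5.3 of KNS.

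## 5 Minimax Lower Bounds

**Theorem 5.1 (all learners).** *Suppose the noise has an absolutely continuous density with finite Fisher information. For every fixed $P_X$ as in Assumption 1, all sufficiently large $n$ and every $T\ge1$,*
$$\inf_{\widehat f}\ \sup_{\Pi\in\mathcal P(s,r,u)}\bar R(\widehat f)\gtrsim n^{-\frac{2s}{2s+1}}+\mathfrak g(n,T).$$
*The infimum is over all learners that use the $T+1$ prompts. The bound remains valid if $\Pi$ must satisfy Assumption 2 with $\kappa=12$.*

The noise density $\sigma^{-1}\cos^2(\pi\xi/(2\sigma))$ on $[-\sigma,\sigma]$ is allowed, so the upper and lower bounds hold in the same model. The proof also covers Gaussian noise.

Next we show that the extra conditions on $\widehat f_{\rm lin}$ are forced by the architecture. Call a learner *linear* if it predicts $\operatorname{clip}_B(\sum_iv_iy_{0i})$, with weights depending on the pretraining data, the test inputs and the query. This includes (2) with any feature map and any training method.

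**Proposition 5.2 (linear learners).** *Fix a bounded noise distribution with positive variance.*

1. *For $T\le n$, every linear learner has maximal risk $\gtrsim n^{-2r/(2r+1)}T^{-1/(2r+1)}$ on $\mathcal P(s,r,u)$.*
2. *Suppose a linear learner attains the minimax rates on Besov balls of two smoothness orders $0<\tau<\alpha<m$, uniformly over task distributions satisfying Assumption 2 with $\kappa=2$. Then $T\gtrsim\log n$.*

When $r,u>1/2$ and $T$ is a small positive power of $n$, the first bound exceeds the minimax rate by a power of $n$. Thus Assumption 2 cannot be dropped for linear attention.

## 6 Conclusion

Training on all labels in a prompt removes the polynomial task requirement from the Besov guarantee of KNS. The same architecture learns an unknown basis at the joint minimax rate for every number of tasks, provided the tasks have bounded kurtosis. Scalar gates remove this condition and give adaptation for every $T$.

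**Limitations.** Our results concern the minimizer (5) of the objective (4), and we make no claim about the minimizer of the one-query loss. The feature network is fixed, and its output dimension is of order $nT/\log(nT)$ in the adaptive results. The upper bounds use bounded responses and do not give the optimal Besov rate for $p<2$.

## References

- T. Anato, M. Sakai and M. Imaizumi (2026). Softmax transformers adaptively learn heterogeneous functions in in-context nonparametric regression. arXiv:2612.17155.
- A. Bandeira and R. van Handel (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44.
- T. Brown et al. (2020). Language models are few-shot learners. *NeurIPS*.
- T. Cai (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.* 27.
- M. Ching, I. Popescu, N. Smith, T. Ma, W. Underwood and R. Samworth (2026). Efficient and minimax optimal in-context nonparametric regression with transformers. arXiv:2601.15014.
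- R. DeVore and V. Popov (1988). Interpolation of Besov spaces. *Trans. Amer. Math. Soc.* 305.
- B. Efron and C. Morris (1972). Empirical Bayes on vector observations: an extension of Stein's method. *Biometrika* 59.
- R. Gill and B. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
- J. Kim, T. Nakamaki and T. Suzuki (2024). Transformers are minimax optimal nonparametric in-context learners. *NeurIPS*; arXiv:2408.12186.
- T. Klein and E. Rio (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* 33.
- V. Koltchinskii, K. Lounici and A. Tsybakov (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.* 39.
- N. Littlestone and M. Warmuth (1986). Relating data compression and learnability. Technical report.
- T. Ma, T. Wang and R. Samworth (2025). Provable test-time adaptivity and distributional robustness of in-context learning. Preprint.
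- T. Matsuda (2022). Adapting to general quadratic loss via singular value shrinkage. arXiv:2205.13840.
- D. Meunier, Z. Li, A. Gretton and S. Kpotufe (2023). Nonlinear meta-learning can guarantee faster rates. arXiv:2307.10870.
- J. Mourtada and L. Rosasco (2022). An elementary analysis of ridge regression with random design. *C. R. Math.* 360.
- A. Raventós, M. Paul, F. Chen and S. Ganguli (2023). Pretraining task diversity and the emergence of non-Bayesian in-context learning for regression. *NeurIPS*.
- T. Suzuki (2019). Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces. *ICLR*.
- N. Tripuraneni, C. Jin and M. Jordan (2021). Provable meta-learning of linear representations. *ICML*.
- J. Tropp (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.
- Y. Wang and J. Wang (2026). Understanding tabular foundation models via operator learning. arXiv:2612.44279.

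# Appendix

## A Proof of Theorem 3.1

### A.1 Concentration of the Noise

We use three published inequalities.

- **Gaussian matrices** (Bandeira and van Handel, 2016, Theorem 3.1). If a $D_1\times D_2$ matrix $X$ has independent $\mathcal N(0,b_{jt}^2)$ entries, then
$$\mathbb E\|X\|_{\rm op}\lesssim\max_j\Big(\sum_tb_{jt}^2\Big)^{1/2}+\max_t\Big(\sum_jb_{jt}^2\Big)^{1/2}+\max_{j,t}|b_{jt}|\sqrt{\log(D_1\wedge D_2)}.$$
- **Talagrand's inequality** (Klein and Rio, 2005). Let $Z=\sup_f|\sum_if_i(X_i)|$, where the $X_i$ are independent and the class is countable. Suppose the summands are centered and bounded by $b$, and each sum has variance at most $v$. Then $Z\lesssim\mathbb EZ+\sqrt{vx}+bx$ with probability at least $1-e^{-x}$.
- **Matrix Chernoff bound** (Tropp, 2015, Theorem 5.1.1). Consider a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $b$, with total mean $I$. Its smallest eigenvalue is below $1/2$ with probability at most $Ne^{-1/(8b)}$.

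**Lemma A.1.** *Let $(x_{ti},y_{ti})$, $t\le T'$, $i\le n'$, be independent pairs with $x_{ti}\sim P_X$ and $|y_{ti}|\le B+\sigma$. Let $Y$ have columns*
$$\frac1{n'}\sum_i\big(y_{ti}\psi_\ell(x_{ti})-\mathbb E[y_{ti}\psi_\ell(x_{ti})]\big).$$
*If $1\le\lambda^2\le n'$ and $\log(N_\ell T')\le2\lambda$, then $\|Y\|_{\rm op}^2\lesssim(N_\ell+T'+\lambda)/n'$ with probability at least $1-e^{-3\lambda}$.*

*Proof.* By symmetrization, $\mathbb E\|Y\|_{\rm op}\lesssim\mathbb E\|X\|_{\rm op}$, where $X_{jt}=\frac1{n'}\sum_ig_{ti}y_{ti}\psi_{\ell,j}(x_{ti})$ and the $g_{ti}$ are independent standard Gaussians. It suffices to bound the rows belonging to one family in (S2).

Given the data, these entries are independent, with variances $b_{jt}^2\lesssim N_\ell n_{jt}/n'^2$. Here $n_{jt}$ counts the inputs of prompt $t$ at which $\psi_{\ell,j}\ne0$. It is binomial with mean $O(n'/N_\ell)$, and $\sum_jn_{jt}\le n'$.

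By the exponential moment bound, the maximum of $J$ binomial variables with means at most $\mu$ has expectation at most $(e-1)\mu+\log J$. The squares of the three terms in the Gaussian matrix bound therefore have expectations at most constant multiples of
$$\frac{N_\ell}{n'^2}\Big(\frac{n'T'}{N_\ell}+\lambda\Big),\qquad\frac{N_\ell}{n'},\qquad\frac{N_\ell\lambda}{n'^2}\Big(\frac{n'}{N_\ell}+\lambda\Big).$$
Each is $O((N_\ell+T'+\lambda)/n')$.

Finally, write $\|Y\|_{\rm op}$ as a supremum of bilinear forms over unit vectors. By (S1), Talagrand's inequality applies with $v\lesssim1/n'$ and $b\lesssim\sqrt{N_\ell}/n'$. Taking $x=3\lambda$ proves the claim. ∎

Let $\mathcal G_0$ be the event that $\|v\|^2\le2|v|^2$ for every $v\in V_L$. It depends only on the pretraining inputs and implies $\widehat\Sigma\succeq C_1I/2$. The matrix Chernoff bound, with $b=N/(C_1nT)$, and (3) give $\Pr(\mathcal G_0^c)\le1/n$.

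On $\mathcal G_0$, let $\widehat\pi_W$ denote the $L^2(\widehat P)$ projection onto a subspace $W\subset V_L$. For a head $W=W_\ell$, put $\theta_t=\widehat\pi_WF_t$ and write $z_{t,\ell}=\theta_t+e_t$. Then $e_t=e_t'+e_t''$, where for $v\in W$,
$$\langle e_t',v\rangle=\frac1n\sum_iy_{ti}v(x_{ti})-P_X[F_tv],\qquad\langle e_t'',v\rangle=(P_X-\widehat P)[F_tv].$$
Every $v\in W$ with $|v|=1$ has the form $c^\top\psi_\ell$ with $\|c\|_2^2\le2/C_1$. Hence these functionals can be bounded in the deterministic basis $\psi_\ell$, even though $W$ is random.

Condition on the tasks. Apply Lemma A.1 once with $(n',T')=(n,T+1)$. Then apply it for each $t$ with $(n',T')=(nT,1)$, using the pooled inputs and the labels $F_t(x)$. A union bound over at most $(L+1)(T+2)$ events gives an event $\mathcal G\subset\mathcal G_0$, with $\Pr(\mathcal G^c)\lesssim1/n$, on which every head satisfies
$$\Big\|\sum_{t=0}^Te_t'\otimes e_t'\Big\|_{\rm op}\lesssim\frac{M_\ell}n,\qquad\max_{0\le t\le T}|e_t''|^2\lesssim\frac{M_\ell}{nT}. \tag{11}$$
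For sufficiently large $\Lambda$, it follows that on $\mathcal G$,
$$\sum_{t=0}^Te_t\otimes e_t\preceq\frac{\epsilon a_\ell}2I. \tag{12}$$

### A.2 Generalization Across Tasks

In this subsection, $\theta_0,\dots,\theta_T$ are i.i.d. square integrable vectors in a Euclidean space, and $a>0$. For positive semidefinite $A$, put $g(A)=\operatorname{Tr}[A(A+aI)^{-1}]$. This is increasing in $A$. Define
$$D=\sum_{t=1}^T\theta_t\otimes\theta_t,\qquad Q=\langle\theta_0,(D+aI)^{-1}\theta_0\rangle,\qquad\bar Q=\mathbb E[Q\mid\theta_1,\dots,\theta_T],$$
and, with $H$ ranging over subspaces,
$$\Delta=a\wedge\inf_H\Big\{\mathbb E\operatorname{dist}^2(\theta_0,H)+\frac{a\dim H}T\Big\}.$$

**Lemma A.2.** *We have $\mathbb Eg(D)\le T\Delta/a$ and $\mathbb E[Q/(1+Q)]\le\Delta/a$.*

*Proof.* The operator $D(D+aI)^{-1}$ has rank at most $T$ and is bounded above by both $I$ and $D/a$. Taking its trace separately on $H$ and $H^\perp$ gives
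$$g(D)\le T\wedge\Big(\dim H+\frac1a\sum_{t=1}^T\operatorname{dist}^2(\theta_t,H)\Big).$$
This proves the first claim. The same argument gives $\mathbb Eg(D_+)\le(T+1)\Delta/a$ for $D_+=D+\theta_0\otimes\theta_0$.

By the Sherman–Morrison formula, $Q/(1+Q)=\langle\theta_0,(D_++aI)^{-1}\theta_0\rangle$. The $T+1$ variables $\langle\theta_t,(D_++aI)^{-1}\theta_t\rangle$ have the same law and sum to $g(D_+)$. The second claim follows. ∎

**Lemma A.3.** *Suppose $\mathbb E\langle\theta_0,v\rangle^4\le\kappa(\mathbb E\langle\theta_0,v\rangle^2)^2$ for all $v$. If $\epsilon$ is small enough in terms of $\kappa$, then*
$$\mathbb E[\bar Q\wedge1]\le12\kappa\Delta/a,\qquad\Pr\big(g(D)\le5\epsilon T,\ \bar Q>1\big)\le e^{-T/(128\kappa)}.$$

*Proof.* A positive semidefinite quadratic form $Z$ in $\theta_0$ is a sum of squares of linear forms. Minkowski's inequality thus gives $\mathbb EZ^2\le\kappa(\mathbb EZ)^2$. By the Paley–Zygmund inequality,
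$$\Pr(Z\ge\mathbb EZ/2)\ge p_0:=1/(4\kappa). \tag{13}$$
Applied conditionally to $Q$, this gives $\mathbb E[Q/(1+Q)]\ge(p_0/3)\mathbb E[\bar Q\wedge1]$. Lemma A.2 yields the first claim.

For the second, choose $\delta\in(0,1/2]$ with $\delta\log(e/\delta)\le p_0/32$, and require $\epsilon\le p_0\delta/30$. Put $j=\lfloor\delta T\rfloor$, so that $j+1\le T$. For $J\subset\{1,\dots,T\}$ and $t\notin J$, define
$$D_J=\sum_{t'\in J}\theta_{t'}\otimes\theta_{t'},\qquad Q_{J,t}=\langle\theta_t,(D_J+aI)^{-1}\theta_t\rangle.$$
For every set $J'$ of size $j+1$, the Sherman–Morrison formula gives
$$\sum_{t\in J'}\frac{Q_{J'\setminus\{t\},t}}{1+Q_{J'\setminus\{t\},t}}=g(D_{J'})\le g(D).$$

Suppose $g(D)\le5\epsilon T$ and $\bar Q>1$. Averaging over $J'$ shows that, for some $J$ of size $j$, the average of $Q_{J,t}/(1+Q_{J,t})$ over the remaining $T-j$ training indices is at most $5\epsilon/\delta$. Hence at most a fraction $15\epsilon/\delta\le p_0/2$ of these indices have $Q_{J,t}\ge1/2$. Since $D_J\preceq D$, we also have $\bar Q_J:=\mathbb E_{\theta_0}Q_{J,0}\ge\bar Q>1$.

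Now fix $J$ and condition on $(\theta_t)_{t\in J}$. If $\bar Q_J>1$, the events $\{Q_{J,t}\ge1/2\}$ are independent and have probability at least $p_0$, by (13). Chernoff's bound shows that a fraction at most $p_0/2$ of them occur with probability at most $e^{-p_0(T-j)/8}\le e^{-p_0T/16}$. There are at most $(e/\delta)^{\delta T}\le e^{p_0T/32}$ sets $J$. A union bound completes the proof. ∎

### A.3 Bounding the Error of One Head

Fix a head $W=W_\ell$ and omit the subscript $\ell$ from $a,S,G^\circ$. All expectations below are restricted to $\mathcal G_0$.

Given the pretraining inputs, the vectors $\theta_t=\widehat\pi_WF_t$ are i.i.d., so Lemma A.2 applies conditionally. Their linear functionals are finite combinations of values of $F_t$. Under Assumption 2, Lemma A.3 therefore applies as well.

**The oracle cost.** Take $H\subset L^2(P_X)$ of dimension at most $k$, with fixed representatives for a basis. Let $F^*$ be the best approximation of $F_0$ in $V_{\ell^-}+H$. Since $\widehat\pi_W$ annihilates $V_{\ell^-}$, the squared empirical distance from $\theta_0$ to $\widehat\pi_WH$ is at most $\widehat P[(F_0-F^*)^2]$. The latter has expectation $\mathbb E\|F_0-F^*\|^2$. Therefore
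$$\mathbb E\Delta\lesssim\mathcal E_\ell:=\min\Big\{\frac{M_\ell}n,\ \min_{k\ge0}\Big(w(\ell^-,k)+\frac{kM_\ell}{nT}\Big)\Big\}. \tag{14}$$

**Consequences of the noise bound.** On $\mathcal G$, (12) gives $D\preceq2S+\epsilon aI$, and hence $D+aI\preceq2(S+aI)$. The eigenvalues of $I-G^\circ$ are $\min\{1,1/\mu_j\}\le2/(1+\mu_j)$. Thus
$$(I-G^\circ)^2\preceq2a(S+aI)^{-1}\preceq4a(D+aI)^{-1}.$$
The bias $b=(I-G^\circ)\theta_0$ consequently satisfies
$$|b|^2\le\min\{4aQ,\ |\theta_0|^2\}. \tag{15}$$

Order the eigenvalues $a\mu_j$ of $S$ and $a\tilde\mu_j$ of $D$ decreasingly. At most $T$ of each are nonzero. Weyl's inequality for singular values gives $|\sqrt{\mu_j}-\sqrt{\tilde\mu_j}|\le\sqrt{\epsilon/2}\le1/2$. In particular, $\mu_j>1$ implies $\tilde\mu_j>1/4$, so
$$\operatorname{rank}G^\circ\le5g(D). \tag{16}$$
We also have $\mu_j\le2\tilde\mu_j+\epsilon$ and $\tilde\mu_j\le2\mu_j+\epsilon$. Since $\mu\wedge1\le h(\mu)\le\mu\wedge2$,
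$$\sum_jh(\mu_j)\le4g(D)+\epsilon T,\qquad g(D)\le2\sum_jh(\mu_j)+\epsilon T.$$
It follows that
$$\text{saturated}\ \Rightarrow\ g(D)>\epsilon T/4,\qquad\text{unsaturated}\ \Rightarrow\ g(D)\le5\epsilon T. \tag{17}$$

**The variance.** Given the pretraining tasks and data, every $v\in W$ satisfies
$$\mathbb E\langle e_0',v\rangle^2\le(B+\sigma)^2\|v\|^2/n\lesssim|v|^2/n.$$
The conditional mean of $|G^\circ e_0'|^2$ is thus $O(\operatorname{rank}G^\circ/n)$. We use this on the event that $\mathcal G_0$ and (16) hold. That event contains $\mathcal G$ and is determined by the pretraining tasks and data.

On $\mathcal G$, (11) also gives $|G^\circ e_0''|^2\lesssim(a/T)\operatorname{rank}G^\circ$. Since $1/n\le a/T$, Lemma A.2 and (14) yield
$$\mathbb E\big[|G^\circ e_0|^2\mathbf 1_{\mathcal G}\big]\lesssim\frac aT\mathbb Eg(D)\lesssim\mathcal E_\ell. \tag{18}$$

**The gated head.** Put $\tilde e=(I-G^\circ)e_0$, so that $|\tilde e|^2\le a/4$ on $\mathcal G$. Let $\chi_0$ be the value of the gate. The output of (6), minus $\theta_0$, is $G^\circ e_0+v$, where
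$$v=\chi_0(b+\tilde e)-b=\tilde e-(1-\chi_0)(b+\tilde e).$$
If $|b|^2\le a/4$, then $\chi_0=0$ and $v=-b$. In all cases, the second expression gives $|v|\le\sqrt a/2+\sqrt{2a}\le2\sqrt a$. By (15),
$$|v|^2\le16(|b|^2\wedge a)\le128a\,\frac Q{1+Q}.$$
Lemma A.2, (14) and (18) bound the expected squared error of the head on $\mathcal G$ by $O(\mathcal E_\ell)$.

**The linear head.** If the head is saturated, (12) and (17) bound its squared error by $a\le4ag(D)/(\epsilon T)$. The expectation of the last quantity is $O(\mathcal E_\ell)$.

Otherwise the error is $G^\circ e_0-b$. Equations (15) and (18) give the bound $O(\mathcal E_\ell+\mathbb E|\theta_0|^2)$ without Assumption 2. With Assumption 2, we use (15) and (17) in the form
$$|b|^2\le4aQ\,\mathbf 1\{\bar Q\le1\}+|\theta_0|^2\,\mathbf 1\{g(D)\le5\epsilon T,\ \bar Q>1\}.$$
Given the pretraining inputs, both indicators are independent of $\theta_0$. Lemma A.3 therefore bounds the expected squared error on $\mathcal G$ by $O(\mathcal E_\ell+e^{-cT}\mathbb E|\theta_0|^2)$.

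### A.4 Summing the Errors

Clipping cannot increase the error, and it bounds the contribution of $\mathcal G^c$ by $O(1/n)$. On $\mathcal G$, the unclipped prediction $f\in V_L$ satisfies
$$\|f-F_0\|^2\le4|f-\widehat\pi_{V_L}F_0|^2+2\|\widehat\pi_{V_L}F_0-F_0\|^2.$$
Let $v$ be the best $L^2(P_X)$ approximation of $F_0$ in $V_L$. Then
$$\|\widehat\pi_{V_L}F_0-F_0\|^2\le2\|F_0-v\|^2+4\widehat P[(F_0-v)^2],$$
and the right side has expectation $6w(L,0)$.

The term $|f-\widehat\pi_{V_L}F_0|^2$ splits orthogonally over $V_K$ and the heads. On $V_K$, the error is $e_0'+e_0''$, defined as above with $W=V_K$. Summing coordinate variances in the basis $\psi_K$ bounds its mean square by $O(N_K/n)$. The heads were bounded in Appendix A.3. Their additional terms sum to
$$\sum_\ell\mathbb E|\widehat\pi_{W_\ell}F_0|^2\le w(K,0),$$
by Bessel's inequality and orthogonality to $V_K$.

For $\ell>\ell_0$, the quantity $\mathcal E_\ell$ is a summand of $\mathcal E(\Pi)$. The same holds for $\ell_0$ if $N_{\ell_0-1}\ge T\vee\lambda$, because then $\ell_0=K+1$. Otherwise $M_{\ell_0}\lesssim T\vee\lambda$, and there are two cases.

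- If $T\ge\lambda$, then $\mathcal E_{\ell_0}\lesssim\min_k\{w(-1,k)+k/n\}$.
- If $T<\lambda\le\sqrt n$, then $\mathcal E_{\ell_0}\lesssim\lambda/n\lesssim(\log n)/n$.

This proves the three bounds for the exact features $\psi$.

It remains to substitute $\phi$. The map $v\mapsto\chi(|v|^2/a)v$ is 5-Lipschitz, and $\widehat\Sigma^{-1}\preceq2I/C_1$ unless we predict zero. Both unclipped predictions therefore have the form $\psi(\tilde x)^\top\Phi(\frac1n\sum_iy_{0i}\psi(x_{0i}))$, where $\Phi$ is $O(1)$-Lipschitz and $\Phi(0)=0$. By (S1), replacing $\psi$ by $\phi$ changes this by $O(\sqrt N(nN)^{-1/2})$. The additional squared error is $O(1/n)$. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.2

By definition, $w(-1,k+N_\ell)\le w(\ell,k)$. Choosing $N_\ell\asymp k$ shows that the second bound in (7) implies the first with exponent $r+u$. Bounded values of $k$ are covered by $w\le B^2$. Part 1 now follows from (S3).

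For part 2, take $H=\operatorname{span}(\psi_1^\circ,\dots,\psi_k^\circ)$. Projecting onto $V_\ell^\perp$ and using the covariance bound gives
$$w(\ell,k)\lesssim\sum_{j>k}j^{-2\alpha/d-1}\operatorname{dist}^2(\psi_j^\circ,V_\ell).$$
For $\ell=-1$, this is $O((k+1)^{-2\alpha/d})$. For $\ell\ge0$, (S3) bounds it by $O((k+1)^{-2u}N_\ell^{-2r})$. ∎

### B.2 Proofs of Theorems 4.1 and 4.3

We first show that, for every $L$ and every $\Pi\in\mathcal P(s,r,u)$,
$$\mathcal E(\Pi)\lesssim N^{-2r}+n^{-\frac{2s}{2s+1}}+\mathfrak g(n,T). \tag{19}$$
For $A,\mu>0$ and $v\ge0$, the choice $k=\lfloor(A/\mu)^{1/(2v+1)}\rfloor$ gives
$$\min_{k\ge0}\{A(k+1)^{-2v}+k\mu\}\le2A^{\frac1{2v+1}}\mu^{\frac{2v}{2v+1}}.$$
This bounds the in-context error by $O(n^{-2s/(2s+1)})$. It also shows that the pretraining summand at $M=N_\ell$ is at most a constant times the minimum of
$$f_1=\frac Mn,\qquad f_2=\Big(\frac M{nT}\Big)^{\frac{2s}{2s+1}},\qquad f_3=M^{\frac{2(u-r)}{2u+1}}(nT)^{-\frac{2u}{2u+1}},\qquad f_4=M^{-2r}.$$
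Here $f_2$ uses $w(\ell-1,k)\le w(-1,k)$, and $f_4$ comes from $k=0$. The function $f_3$ meets $f_1$, $f_2$ and $f_4$, respectively, at
$$m_1=(nT^{-2u})^{\frac1{2r+1}},\qquad m_2=(nT)^{\frac\rho{2s+1+\rho}},\qquad m_4=(nT)^{\frac1{2r+1}}.$$
Since $N_\ell\asymp2^{\ell d}$, sums of nonzero powers of $M$ are geometric.

- If $u>r$, use $f_3$ below $m_4$ and $f_4$ above it. The sum is $O(m_4^{-2r})$.
- If $u=r$, use $f_1$ below $m_1$, $f_4$ above $m_4$, and the constant $f_3$ in between. Since $m_4/m_1=T$, the sum is $O(m_4^{-2r}\log(2T))$.
- If $u<r$, use $f_j$ below $m_j$ and $f_3$ above it, for either $j=1$ or $j=2$. The sum is $O(\min\{f_1(m_1),f_2(m_2)\})$.

These are the three expressions in (8), which proves (19).

Define $k_*=T\wedge(nT)^{1/(2s+1+\rho)}\ge1$. When $u<r$, direct substitution gives
$$\mathfrak g(n,T)=(nT)^{-\frac{2r}{2r+1}}k_*^{\frac{2(r-u)}{2r+1}}. \tag{20}$$
Thus $\mathfrak g\gtrsim(nT)^{-2r/(2r+1)}$ in all cases. For the largest $L$, we have $N\asymp nT/\lambda$, and hence $N^{-2r}\lesssim\mathfrak g$.

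Case 3 of Theorem 4.3 now follows from Theorem 3.1. In case 2, the additional term is at most $B^2e^{-cT}\le B^2/n$. In case 1,
$$\frac{N_K}n+e^{-cT}w(K,0)\lesssim n^{-\frac{2r}{2r+1}}\big(T^{-1}+e^{-cT}T^{2r}\big)\lesssim(nT)^{-\frac{2r}{2r+1}}.$$
If prompts were discarded to ensure $\lambda^2\le n$, then $\mathfrak g$ is already $O(1/n)$ at the retained number of prompts, so the conclusion is unchanged.

For Theorem 4.1, take $s=r=\alpha/d$ and $u=0$, so that $\mathfrak g\le n^{-2s/(2s+1)}$. Part 2 follows from Theorem 4.3. Part 1 follows from (19) and the bound for $\widehat f_{\rm lin}$ that does not use Assumption 2, because $n^{-2s/(2s+1)}\lesssim N^{-2s}+N/n$. ∎

To obtain (9), solve $\mathfrak g\lesssim n^{-2s/(2s+1)}$ for $T$. The case $u>r$ is immediate. For $u<r$, the two branches of (8) give $T^u\gtrsim n^{(s-r)/(2s+1)}$ and $T\gtrsim n^{\rho/(2s+1)}$. The second condition is the weaker one, since $r(s-r)-u(s-u)=(r-u)(s-r-u)\ge0$.

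## C Proofs of Minimax Lower Bounds

### C.1 Preliminaries

Take a compactly supported tensor Daubechies wavelet of class $C^{m+1}$. At every resolution $\ell\ge\ell_*$, where $\ell_*$ is a constant, choose $\asymp N_\ell$ of its dilated translates $b_{\ell,j}$ with disjoint supports inside $\mathcal X$. These functions are orthonormal in $L^2(dx)$ across all $(\ell,j)$, and $\|b_{\ell,j}\|_\infty^2\asymp N_\ell$. For $\ell'\ge0$, (S3) gives
$$\operatorname{dist}^2\Big(\sum_jc_jb_{\ell,j},V_{\ell'}\Big)\lesssim\|c\|_2^2\min\Big\{1,\Big(\frac{N_\ell}{N_{\ell'}}\Big)^{\frac{2(m+1)}d}\Big\}\le\|c\|_2^2\Big(\frac{N_\ell}{N_{\ell'}}\Big)^{2r}. \tag{21}$$
By Bessel's inequality and the density lower bound, the risk dominates a constant times the sum of the mean squared errors of the wavelet coefficients.

We use the following form of the van Trees inequality (Gill and Levit, 1995). Let $\omega$ have independent coordinates with density $\cos^2(\pi x/2)$ on $[-1,1]$. Suppose we observe $y_i=c_i^\top\omega+\xi_i$, where the $c_i$ are fixed and the noise has Fisher information $I_\xi$. For every nonzero $v$ and every estimator $\widehat a$,
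$$\mathbb E(\widehat a-v^\top\omega)^2\ge\frac{\|v\|_2^4}{\pi^2\|v\|_2^2+I_\xi\sum_i(c_i^\top v)^2}. \tag{22}$$
Indeed, if $p$ is the joint density of $(\omega,y)$, integration by parts gives $\int(\widehat a-v^\top\omega)\partial_vp=\|v\|_2^2$. The denominator equals $\int(\partial_vp)^2/p$, so the Cauchy–Schwarz inequality gives (22).

Below, $c>0$ is a sufficiently small constant.

### C.2 Proof of Theorem 5.1

**The in-context term.** Choose $N_\ell\asymp n^{1/(2s+1)}$. Let $F=\sqrt{c/n}\sum_j\omega_jb_{\ell,j}$, with a fresh vector $\omega$ as in (22) for each task.

These tasks are bounded by $B$, lie in a space of dimension $O(N_\ell)$, and satisfy $\|F\|^2\lesssim cN_\ell^{-2s}$. By (21) and $s\ge r+u$, their law belongs to $\mathcal P(s,r,u)$. The $\omega_j$ are independent and centered, with kurtosis below 3, so Assumption 2 holds.

Pretraining is independent of the test task. Apply (22) conditionally on the test inputs, and then use Jensen's inequality. Each coefficient has mean squared error $\gtrsim1/n$. The risk is therefore $\gtrsim N_\ell/n\asymp n^{-2s/(2s+1)}$.

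**Construction for the pretraining term.** For $1\le k\le k_*$, put
$$M(k)=\Big(\frac{nT}{k^{2u+1}}\Big)^{\frac1{2r+1}},\qquad\eta(k)=\frac{kM(k)}{nT}=k^{-2u}M(k)^{-2r}=(nT)^{-\frac{2r}{2r+1}}k^{\frac{2(r-u)}{2r+1}}.$$
Since $nT\ge k^{2s+1+\rho}$, we have $M(k)\ge k^\rho\ge1$ and hence $\eta(k)\le k^{-2s}$. Define
$$\mathcal K=\begin{cases}\{1\},&u>r,\\\{1,2^d,2^{2d},\dots\}\cap[1,k_*],&u=r,\\\{\lfloor k_*\rfloor\},&u<r.\end{cases}$$
By (20) and $\log(2k_*)\asymp\log(2T)$, we have $\sum_{k\in\mathcal K}\eta(k)\asymp\mathfrak g(n,T)$.

Assign to $k$ the resolution $\ell(k)=\ell_*+\lceil d^{-1}\log_2M(k)\rceil$, so that $N_{\ell(k)}\asymp M(k)$. These resolutions are distinct, since $M(k)=M(1)/k$ when $u=r$. For parameters $\omega_{k,j}\in[-1,1]^k$ shared by all tasks, let
$$F=\gamma\sum_{k\in\mathcal K}\sum_j(\omega_{k,j}^\top\zeta_k)\,b_{\ell(k),j},\qquad\gamma^2=\frac c{nT}. \tag{23}$$
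The vectors $\zeta_k\in\{-1,1\}^k$ consist of independent uniform signs, drawn afresh for each task.

**Verification of the widths.** Fix $\omega$. The components of (23) are independent and centered. Component $k$ lies in a space of dimension at most $k$ and has mean squared norm $O(c\eta(k))$.

Given $k'\ge0$, let $H$ be the sum of these spaces over $k\le k'/2$. Its dimension is at most $k'$. The remaining indices satisfy $k\ge(k'+1)/2$. Summing over them and using (21), we obtain
$$w(-1,k')\lesssim c\sum_kk^{-2s}\lesssim c(k'+1)^{-2s},$$
$$w(\ell',k')\lesssim cN_{\ell'}^{-2r}\sum_kk^{-2u}\lesssim c(k'+1)^{-2u}N_{\ell'}^{-2r}.$$
Each sum either has at most one term or is geometric, with $u=r>0$ in the latter case. Hence (7) holds for small $c$.

**The Bayes risk.** Give $\omega$ the prior in (22), and reveal all signs $\zeta_{t,k}$, $0\le t\le T$, to the learner. Given the signs and inputs, the observations are linear in $\omega$.

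Fix $(k,j)$. Apply (22) with $v$ equal to $\zeta_{0,k}$ on block $(k,j)$ and zero elsewhere, so that $\|v\|_2^2=k$. The sum in the denominator is
$$\gamma^2\sum_{t=0}^T(\zeta_{t,k}^\top\zeta_{0,k})^2\sum_{i=1}^nb_{\ell(k),j}(x_{ti})^2.$$
Its expectation is $O(\gamma^2n(k^2+Tk))=O(k)$, because $k\le T$. By Jensen's inequality, the corresponding coefficient of $F_0$ has mean squared error $\gtrsim\gamma^2k$. Summing over $j$ and $k$ gives Bayes risk
$$\gtrsim\gamma^2\sum_{k\in\mathcal K}kM(k)\asymp\mathfrak g(n,T).$$

**Enforcing boundedness.** Fix $\omega$ and put $\lambda=\log(nT)$. There are $O(nT)$ pairs $(k,j)$. By Hoeffding's inequality, all of them satisfy $|\omega_{k,j}^\top\zeta_k|\le\lambda\sqrt k$, except with probability $O(nTe^{-\lambda^2/2})$. For large $n$, this probability is at most $(nT)^{-4}$.

When all these inequalities hold, $\|F\|_\infty\lesssim\lambda\sum_k\sqrt{\eta(k)}$. The sum has $O(\lambda)$ terms, each bounded by a fixed negative power of $nT$. Thus $\|F\|_\infty\le B$ for large $n$.

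Let $\Pi_\omega$ be the law of $F\mathbf 1\{\|F\|_\infty\le B\}$. Truncation does not increase the widths, so $\Pi_\omega\in\mathcal P(s,r,u)$. Every linear functional $Z$ of (23) is a Rademacher sum and satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By Cauchy–Schwarz, truncation removes at most half of its second moment. Hence $\Pi_\omega$ satisfies Assumption 2 with $\kappa=12$.

We may assume $|\widehat f|\le B$. The loss in the untruncated experiment is then $O(1+\sum_kk\eta(k))=O(T)$. The two experiments agree except with probability $(T+1)(nT)^{-4}$. Their Bayes risks therefore differ by $O((nT)^{-2})=o(\mathfrak g)$, which completes the proof. ∎

### C.3 Proof of Proposition 5.2

Fix $\ell\ge\ell_*$ and $\varpi\in(0,1/2]$. For a sign vector $\omega$, put
$$f_\omega=\gamma\sum_j\omega_jb_{\ell,j},\qquad\gamma^2=cN_\ell^{-2r-1}.$$
Let $\Pi_0$ be the point mass at zero. Let $\Pi_\omega$ give probability $\varpi$ to $f_\omega$ and the remaining probability to zero. By (21), these laws belong to $\mathcal P(s,r,u)$. They satisfy Assumption 2 with $\kappa=1/\varpi$.

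We claim that every linear learner satisfies at least one of
$$\bar R_{\Pi_0}\gtrsim1\wedge\frac{N_\ell}n,\qquad\max_\omega\bar R_{\Pi_\omega}\gtrsim\varpi(1-\varpi)^TN_\ell^{-2r}. \tag{24}$$

Draw the pretraining data under $\Pi_0$, together with the test inputs and a query $\tilde x\sim P_X$. These determine the weights $v_i$. Let $b=b_{\ell,j}$ be the wavelet whose support contains $\tilde x$, if there is one. For suitable constants $c',C'$, the event
$$\mathcal A=\Big\{b(\tilde x)^2\ge c'N_\ell,\ \sum_ib(x_{0i})^2\le C'n\Big\}$$
has probability bounded below. This follows from the scaling of the wavelets and Markov's inequality. Split $\mathcal A$ according to whether $|\sum_iv_ib(x_{0i})|\ge|b(\tilde x)|/2$. One of the two parts has probability bounded below.

On the first part, Cauchy–Schwarz gives $\|v\|_2^2\gtrsim N_\ell/n$. Under $\Pi_0$, the prediction is $\operatorname{clip}_B(\sum_iv_i\xi_{0i})$. By the Paley–Zygmund inequality, its conditional second moment is $\gtrsim1\wedge\|v\|_2^2$. This gives the first alternative.

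On the second part, suppose the test task is $f_\omega$. Flipping $\omega_j$ changes the target by $2\gamma|b(\tilde x)|$ and the prediction by at most $\gamma|b(\tilde x)|$. The squared error, averaged over uniform signs, is therefore $\gtrsim\gamma^2N_\ell\asymp N_\ell^{-2r}$. Under $\Pi_\omega$, all pretraining tasks vanish and the test task is $f_\omega$ with probability $\varpi(1-\varpi)^T$. This gives the second alternative and proves (24).

For part 1, take $\varpi=1/(2T)$ and $N_\ell\asymp(n/T)^{1/(2r+1)}$.

For part 2, take $r=\tau/d$ and $\varpi=1/2$. The modulus of smoothness of $f_\omega$ of order $\lfloor\tau\rfloor+1$ at scale $\delta$ is
$$O\big(\sqrt c\,2^{-\ell\tau}\min\{1,(2^\ell\delta)^{\lfloor\tau\rfloor+1}\}\big).$$
Hence $f_\omega$ lies in the unit ball of $B^\tau_{p,q}$ for small $c$. The law $\Pi_0$ is supported on every Besov ball.

Choose $N_\ell\asymp n^{d/(2\alpha+d)}$ with a large constant. Optimality at smoothness $\alpha$ rules out the first alternative in (24). Optimality at smoothness $\tau$ then requires
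$$2^{-T}n^{-\frac{2\tau}{2\alpha+d}}\lesssim n^{-\frac{2\tau}{2\tau+d}},$$
and therefore $T\gtrsim\log n$. ∎
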